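\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\scalpr}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Universality of Second-Order Invex Problems in Compact Polynomial Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study when a vector problem can be rewritten so that the second-order Kuhn-Tucker conditions, with multipliers depending on the critical direction, become sufficient for global optimality. We consider polynomial problems with a compact feasible set and an error bound, which holds for instance under the Mangasarian-Fromovitz constraint qualification (MFCQ). Every such problem has a second-order KT-pseudoinvex-I reformulation of linear size with the same upper image. It also has a second-order KT-invex reformulation of polynomial size, whose upper image is the convex hull of the original one. Both have quadratic objectives, convex quadratic constraints and a Slater point. We deduce that the upper images of the compact polynomial second-order KT-invex problems with MFCQ are exactly the sets $C+\R^n_+$ with $C$ compact, convex and semialgebraic.

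The dependence of the multipliers on the direction cannot be removed. For the family of quartic polynomials on the four-dimensional cube there is no C$^2$ reformulation, of any size, in which the second-order conditions with a single multiplier characterize the solutions of all weighting problems. To prove this we extend Scheiderer's obstruction from semidefinite to copositive representations. Finally, we show that finding a local minimizer of a quadratic function over a box is ${\rm FP}^{\rm NP}$-hard, even for second-order KT-invex instances.
\end{abstract}

\section{Introduction}
\label{s1}

A central purpose of generalized convexity is to find the problems for which the necessary optimality conditions are also sufficient. We consider this question for the vector problem
\medskip

Minimize$\quad f(x)\quad$subject to$\quad x\in X,\; g(x)\leqq 0$,\hfill (P)
\medskip

\noindent
where $X\subset\R^s$ is open and $f:X\to\R^n$, $g:X\to\R^m$ are of class C$^2$. We write $S$ for the feasible set, which is always supposed nonempty, and call
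\[
U({\rm P}):=f(S)+\R^n_+
\]
the upper image of (P). Let $\Lambda:=\{\lambda\in\R^n_+\mid\sum_i\lambda_i=1\}$. Each $\lambda\in\Lambda$ gives the weighting problem
\medskip

Minimize$\quad\scalpr{\lambda}{f(x)}\quad$subject to$\quad x\in S$\hfill ${\rm (P_\lambda)}$
\medskip

\noindent
and the Lagrange function $L_\lambda(x,\mu)=\scalpr{\lambda}{f(x)}+\scalpr{\mu}{g(x)}$. The upper image determines the Pareto front, and its convex hull determines the optimal values of all weighting problems.

Martin \cite{mar85} and Osuna-G\'omez, Beato-Moreno and Rufi\'an-Lizana \cite{osu99} characterized the sufficiency of the first-order Kuhn-Tucker (KT) conditions by invexity. Ivanov \cite{iva13} treated second-order KT points, whose multipliers may change with the critical direction, as in Ben-Tal \cite{ben80}. He introduced, among others, the second-order KT-invex and KT-pseudoinvex-I problems. These classes are defined by the existence of certain kernels, and the definitions do not show how large they are. Membership also depends on how a problem is written: in \cite[Example 2]{iva13} a substitution moves a problem from one class to another. We therefore ask whether a given problem can be \emph{rewritten}, with smooth data and a constraint qualification, so that its second-order KT points

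1) solve the weighting problems;

2) are weak global Pareto minimizers;

3) give saddle points of the Lagrange function.

For compact polynomial problems with MFCQ we obtain the following answers. The second property can always be reached without changing the upper image, and the size grows only by a constant factor (Theorem \ref{th2}). The first can always be reached, for all weights at once, if the upper image is replaced by its convex hull; the size grows by a factor $O(n^2)$ (Theorem \ref{th1}). Convexity is the only restriction which second-order KT-invexity puts on the upper image of such a problem (Theorem \ref{th3}). The third property cannot be reached in general. Neither can the first, if the active gradients are required to be linearly independent (Theorem \ref{th5} and Corollary \ref{cor1}).

Our construction starts from a known idea: a vanishing block of variables can certify global optimality. It appears in Burer and Monteiro \cite{bm05}, Bach, Mairal and Ponce \cite{bmp08}, and Haeffele and Vidal \cite{hv15}. In \cite{hv15} weight is also shifted between the blocks, which gives a nonincreasing path to a global minimizer. Liang, Sun and Srikant \cite{lss22} force an inactive neuron in certain networks by a regularizer. For general polynomial problems the closest results are due to Letourneau, Jones, Morse and Langston \cite{let23} and Harris, Letourneau, Jones and Langston \cite{har23}. In their reformulations the local minima are ``essentially'' global, and the treatment of suboptimal stationary points is left in \cite{har23} for future work. Levin, Kileel and Boumal \cite{lkb25} and Tang and Toh \cite{tt24} study when a given parametrization sends second-order stationary points to stationary points, which yields global optimality if the original problem is convex. In Theorems \ref{th1} and \ref{th2} the original problem need not be convex, and every second-order KT point is globally optimal.

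Theorem \ref{th3} may be compared with the conjecture of Helton and Nie \cite{hn09} that every convex semialgebraic set has a semidefinite representation. Scheiderer \cite{sch18} disproved it. We show that its analog for second-order KT-invex representations of compact sets is true, whereas its analog for copositive representations is false (Theorem \ref{th4}).

In Section \ref{s2} we prove two auxiliary lemmas. Sections \ref{s3} and \ref{s4} contain the two reformulations, and Section \ref{s5} the description of the upper images. In Section \ref{s6} we prove the negative results. In Section \ref{s7} we show that second-order KT-invexity does not make a problem computationally easy, even if it is quadratic and the feasible set is a box.

\section{Second-Order Variations and a Normal Form}
\label{s2}

The relations $\leqq$ and $<$ between vectors are understood in every component. We put $e=(1,\ldots,1)$ and denote by $|\cdot|$ the Euclidean norm. Let $A(x)$ be the set of indices of the constraints active at $x\in S$. We write $f''(x,d)$ for the vector with components $\scalpr{d}{\nabla^2f_i(x)d}$, and similarly for $g$. A direction $d$ is critical at $x$ if $\nabla f(x)d\leqq0$ and $\nabla g_j(x)d\leqq0$ for $j\in A(x)$. A point $x\in S$ is a weak global Pareto minimizer if no $y\in S$ satisfies $f(y)<f(x)$. We say that MFCQ holds if at each $x\in S$ some vector $v$ satisfies $\nabla g_j(x)v<0$, $j\in A(x)$.

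For $x\in S$ let $T(x)$ be the set of all $h\in\R^n$ for which the system
\begin{equation}\label{e1}
\nabla f(x)\eta+\omega f''(x,d)\leqq h,\qquad
\nabla g_j(x)\eta+\omega g_j''(x,d)\leqq0,\quad j\in A(x),
\end{equation}
has a solution with $\eta\in\R^s$, $\omega\geqq0$ and $d$ critical. In this notation the notions from \cite{iva13} read as follows.

\begin{definition}
A point $x\in S$ is a second-order KT point if for each critical direction $d$ one can find $\lambda\in\Lambda$ and $\mu\geqq0$ with
\begin{equation}\label{e2}
\scalpr{\mu}{g(x)}=0,\quad\nabla_xL_\lambda(x,\mu)=0,\quad
\scalpr{\lambda}{f''(x,d)}+\scalpr{\mu}{g''(x,d)}\geqq0.
\end{equation}
The problem {\rm (P)} is second-order KT-invex if $f(y)-f(x)\in T(x)$ for all $x,y\in S$. It is second-order KT-pseudoinvex-I if $T(x)$ contains a vector $h<0$ whenever $x\in S$ is not a weak global Pareto minimizer.
\end{definition}

The set $T(x)$ is a cone, and $T(x)+\R^n_+=T(x)$. Hence it contains a vector $h<0$ if and only if it equals $\R^n$. By the theorem of the alternative \cite[Lemma 1]{iva13},
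\begin{equation}\label{e3}
x\textrm{ is a second-order KT point}\quad\Longleftrightarrow\quad T(x)\ne\R^n.
\end{equation}
In particular, a scalar problem is second-order KT-invex if and only if all its second-order KT points are global solutions. Multiplying (\ref{e1}) by $\lambda$ we see that second-order KT-invexity passes from (P) to every ${\rm (P_\lambda)}$. Under MFCQ each local minimizer of ${\rm (P_\lambda)}$ is a second-order KT point of ${\rm (P_\lambda)}$ \cite{ben80,iva13}.

Below, a curve is a C$^\infty$ map defined near $t=0$, and all estimates along curves refer to $t\to+0$.

\begin{lemma}\label{l1}
A vector $h$ belongs to $T(x)$ if and only if there is a curve with $x(0)=x$ such that
\[
f(x(t))\leqq f(x)+t^2h+o(t^2),\qquad g(x(t))\leqq o(t^2).
\]
\end{lemma}
\begin{proof}
If (\ref{e1}) holds, take $x(t)=x+t\sqrt{2\omega}\,d+t^2\eta$. Conversely, let a curve $x(t)=x+td+t^2\eta+o(t^2)$ satisfy the estimates. The terms of first order show that $d$ is critical. The terms of second order give those inequalities in (\ref{e1}), with $\omega=1/2$, whose gradient is orthogonal to $d$. Adding a large positive multiple of $d$ to $\eta$ preserves them and makes the remaining ones true.
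\end{proof}

We measure polynomials by the number of operations which compute them. A \emph{program of length} $\ell$ in $N$ variables is a sequence of polynomials $z_1,\ldots,z_\ell$ whose first $N$ terms are the variables, and in which each later term
\[
z_k=G_k(z_1,\ldots,z_{k-1})
\]
is a constant, or the sum or the product of two earlier terms. A family of polynomials has length $\ell$ if its members occupy different places in such a program. A polynomial problem of length $\ell$ is a problem (P) with $X=\R^s$ in which the components of $f$ and $g$ form such a family. Thus $s\leqq\ell$ and $n+m\leqq\ell$. The constants in our estimates of size are absolute.

\begin{definition}
We say that a problem is in normal form if it is defined on the whole space, its objectives are concave and its constraints are convex polynomials of degree at most two, its feasible set is compact, and some point satisfies all constraints strictly.
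\end{definition}

A problem in normal form satisfies MFCQ. The next lemma brings certain minimax problems into this form. For a map $\Psi:Y\to\R^n$ and $y\in Y$, let $T_\Psi(y)$ be the set of all $h$ such that
\[
\Psi(y(t))\leqq\Psi(y)+t^2h+o(t^2)
\]
for some curve with $y(0)=y$ and $y(t)\in Y$ for small $t\geqq0$. This set is also a cone, which is stable under addition of $\R^n_+$.

\begin{lemma}\label{l2}
Let $Y\subset\R^N$ be a closed ball centered at the origin, or a product of two such balls. Let
\begin{equation}\label{e4}
\Psi(y)=F(y)+\Big(\sum_l\max_j q_{lj}(y)\Big)e,
\end{equation}
where the components of $F$ and the $q_{lj}$ form a family of polynomials of length $\ell$. Then there is a problem {\rm (Q)} in normal form, with objective $\tilde f$ and with $O(\ell)$ variables and constraints, whose feasible set is mapped onto $Y$ by the first $N$ coordinates. Over each $y\in Y$ there is a feasible point $v(y)$ such that

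{\rm (i)} $\tilde f(v(y))=\Psi(y)$ and $T(v(y))\supset T_\Psi(y)$;

{\rm (ii)} every other feasible point $v$ over $y$ satisfies $\tilde f(v)>\Psi(y)$ and $T(v)=\R^n$.
\end{lemma}
\begin{proof}
Let $z(y)\in\R^\ell$ be the vector computed by the program. We now regard $z\in\R^\ell$ as an independent variable, whose first $N$ coordinates are $y$. Choose $B_{N+1},\ldots,B_\ell$ successively so that $|G_k(z)|<B_k$ whenever $y\in Y$ and $|z_i|\leqq B_i$ for $N<i<k$. Put
\[
Z:=\{z\mid y\in Y,\ |z_k|\leqq B_k,\ k>N\}.
\]
Denote by $z_F$ and $z_{lj}$ the coordinates which correspond to $F$ and $q_{lj}$, and let
\[
\Theta(z):=z_F+\Big(\sum_l\max_jz_{lj}+\sum_{k>N}K_k|z_k-G_k(z)|\Big)e.
\]
The penalties with index less than $k$ do not contain $z_k$. So we can choose $K_\ell,K_{\ell-1},\ldots$ successively, with $K_k-1$ larger than the Lipschitz constant in $z_k$, on $Z$, of the remaining terms of each component of $\Theta$. If $z_k\ne G_k(z)$, then moving $z_k$ towards $G_k(z)$ keeps $z$ in $Z$ and decreases every component of $\Theta$ at a rate of at least one. Correcting the coordinates in increasing order we obtain
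\[
\Theta(z)>\Theta(z(y))=\Psi(y)\quad\textrm{for all }z\in Z\textrm{ with }z\ne z(y).
\]

We can write $\Theta(z)=z_F+(\sum_i\max_ja_{ij}(z))e$ with $O(\ell)$ polynomials $a_{ij}$ of degree at most two. Take $M>0$ such that all functions $a_{ij}(z)+M|z|^2$ are convex, and take $B$ larger than all their values on $Z$. Let (Q) be the following problem in $v=(z,\sigma)$:
\medskip

\begin{tabular}{ll}
Minimize & $z_F+\sum_i(\sigma_i-M|z|^2)\,e$\\
subject to & $z\in Z,\quad a_{ij}(z)+M|z|^2\leqq\sigma_i\leqq B$ for all $i,j$.
\end{tabular}
\medskip

\noindent
It is in normal form: a strictly feasible point is given by $z=0$ and $\sigma_i$ slightly less than $B$. Let $\sigma(z)$ be the least feasible $\sigma$ for a given $z$. Then $\tilde f(z,\sigma(z))=\Theta(z)$. We put $v(y):=(z(y),\sigma(z(y)))$.

Let $z(t)$ be a curve which lies in $Z$ for small $t\geqq0$. Each $\sigma_i(z(t))$ is a maximum of finitely many smooth functions. Up to $o(t^2)$ it equals the lexicographically largest of their Taylor polynomials of order two. These polynomials lift $z(t)$ to a curve $v(t)$ which starts at $(z(0),\sigma(z(0)))$, satisfies the constraints up to $o(t^2)$, and has $\tilde f(v(t))=\Theta(z(t))+o(t^2)$.

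Claim (i) follows from Lemma \ref{l1} by lifting $z(y(t))$. The inequality in (ii) is clear from the above. If $\sigma\ne\sigma(z)$, we decrease a suitable $\sigma_i$ by $t^2$. If $\sigma=\sigma(z)$ and $z_k\ne G_k(z)$, we move $z_k$ by $t^2$ towards $G_k(z)$ and lift this curve. In both cases $-e\in T(v)$.
\end{proof}

\section{The Weighting Problem and Second-Order KT-Invex Reformulations}
\label{s3}

\begin{definition}
We call a polynomial problem admissible if $S$ is compact and there is a constant $\kappa$ such that the error bound
\begin{equation}\label{e5}
\operatorname{dist}(x,S)\leqq\kappa\max\{0,g_1(x),\ldots,g_m(x)\}
\end{equation}
holds in a neighborhood of $S$.
\end{definition}

By compactness, (\ref{e5}) then holds on every bounded set with a suitable constant. A polynomial problem with compact $S$ is admissible if its constraints are affine \cite{hof52} or satisfy MFCQ \cite{rob76}.

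\begin{theorem}\label{th1}
Let {\rm (P)} be an admissible problem of length $\ell$ with $n$ objectives. Then there is a second-order KT-invex problem {\rm (Q)} in normal form, with $O(n^2\ell)$ variables and constraints, such that
\[
U({\rm Q})=\conv U({\rm P}).
\]
For every $\lambda\in\Lambda$, each second-order KT point of ${\rm (Q_\lambda)}$ is a global solution of ${\rm (Q_\lambda)}$, and a global solution of ${\rm (P_\lambda)}$ is obtained from it by taking quotients of coordinates.
\end{theorem}

The problem (Q) is written down directly from the program for $f$ and $g$. It involves some constants, which only have to be large enough. We need two lemmas. The first one describes the upper image by quadratic forms.

\begin{lemma}\label{l3}
Let {\rm (P)} be admissible of length $\ell$. On the space of vectors $y=(y_0,\ldots,y_{\ell+1})$ there are quadratic forms $H_1,\ldots,H_n$ and a function $\rho\geqq0$, which is a maximum of quadratic forms, all these forms being a family of length $O(\ell)$, such that for large $K_0$ the map
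\[
\Phi(y):=H(y)+K_0\,\rho(y)\,e
\]
has the following properties:

{\rm (i)} for each $x\in S$ there is a unit vector $y$ with $\Phi(y)=f(x)$;

{\rm (ii)} for each unit vector $y$ there is $x\in S$ with $\Phi(y)\geqq f(x)+\rho(y)e$;

{\rm (iii)} if $y\ne0$ and $\rho(y)=0$, then $y_0\ne0$, the point $x(y):=(y_1,\ldots,y_s)/y_0$ lies in $S$, and $\Phi(y)=|y|^2f(x(y))$.
\end{lemma}
\begin{proof}
Let $z(x)\in\R^\ell$ be computed by the program. Choose $c$ with $1+|z(x)|^2\leqq c$ on $S$. Put $H_i(y):=c\,y_0y_k$, where $z_k=f_i$. Let $\rho$ be the maximum of the quadratic forms
\[
\pm\big(|y|^2-c\,y_0^2\big),\qquad
\pm\Big(y_0y_k-y_0^2\,G_k\Big(\frac{y_1}{y_0},\ldots,\frac{y_{k-1}}{y_0}\Big)\Big),\quad s<k\leqq\ell,
\]
and of the forms $y_0y_k$ for which $z_k$ is a component of $g$. Claim (iii) is immediate. For (i) take
\[
y=c^{-1/2}\big(1,\;z(x),\;\sqrt{c-1-|z(x)|^2}\,\big).
\]

For (ii) it is enough to find, for each unit vector $y$, a point $x\in S$ with $H(y)=f(x)+O(\rho)$, where $\rho=\rho(y)$ and the constant does not depend on $y$. If $\rho\geqq1/2$, any $x\in S$ will do. Let $\rho<1/2$. Then $|c\,y_0^2-1|\leqq\rho$, so $\zeta:=(y_1,\ldots,y_\ell)/y_0$ lies in a fixed bounded set, and $|\zeta_k-G_k(\zeta)|\leqq2c\rho$ for $k>s$. Put $\xi:=(\zeta_1,\ldots,\zeta_s)$. Induction on $k$ gives $\zeta_k=z_k(\xi)+O(\rho)$. Hence $g(\xi)\leqq O(\rho)$, and by (\ref{e5}) there is $x\in S$ with $|x-\xi|=O(\rho)$. Therefore
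\[
H(y)=c\,y_0^2\big(f(\xi)+O(\rho)\big)=f(x)+O(\rho).\qedhere
\]
\end{proof}

The second lemma makes every value of such a map visible from every point by a variation of second order.

\begin{lemma}\label{l4}
Let $\Phi:\R^N\to\R^n$ be continuous and positively homogeneous of degree two. Put $C:=\{\Phi(y)\mid|y|=1\}$, and let $K>2(n+2)+\max_{u\in C}|u|$. On the unit ball $Y$ of $(\R^N)^{n+2}$, with points $y=(y^1,\ldots,y^{n+2})$, define
\begin{equation}\label{e6}
\Psi(y):=\sum_{r=1}^{n+2}\Phi(y^r)+\big(b(y)+K(1-|y|^2)\big)e,\qquad b(y):=\prod_{r=1}^{n+2}|y^r|^4.
\end{equation}
Then $C\subset\Psi(Y)\subset\conv C+\R^n_+$, and $C-\Psi(y)\subset T_\Psi(y)$ for every $y\in Y$.
\end{lemma}
\begin{proof}
Unit vectors with only one nonzero block give $C\subset\Psi(Y)$. The vector $\Psi(y)-b(y)e$ is a convex combination of points of $C$, with weights $|y^r|^2$, and of $Ke\in C+\R^n_+$. This gives the second inclusion.

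To prove the last claim we consider four cases. In the first three we find a vector $h<0$ in $T_\Psi(y)$, so that $T_\Psi(y)=\R^n$.

1) Let $y=0$. The curve $t\hat y$ with $|\hat y|=1$ gives $h=\sum_r\Phi(\hat y^r)-Ke<0$.

2) Let $0<|y|<1$. The curve $(1+t^2)y$ gives
\[
h=2\sum_r\Phi(y^r)+\big(4(n+2)b(y)-2K|y|^2\big)e.
\]
We have $h<0$, because $b(y)\leqq|y|^2$.

3) Let $|y|=1$ and let all blocks be nonzero. The $n+2$ vectors $(\Phi(y^r),|y^r|^2)\in\R^{n+1}$ are linearly dependent. Let $\delta\ne0$ be the vector of coefficients of a dependence, with its sign chosen so that $\sum_r\delta_r\leqq0$. Along the curve $y^r(t)=\sqrt{1+t\delta_r}\,y^r$ both $|y(t)|$ and $\sum_r\Phi(y^r(t))$ are constant, while
\[
\log\frac{b(y(t))}{b(y)}=2\sum_r\log(1+t\delta_r)\leqq-t^2|\delta|^2+o(t^2).
\]
So we can take $h=-b(y)|\delta|^2e$.

4) Let $|y|=1$ and $y^r=0$ for some $r$. Given $u\in C$, let $\hat y$ be a unit vector whose only nonzero block is $\hat y^r$, with $\Phi(\hat y^r)=u$. The curve $y(t)=y\cos t+\hat y\sin t$ stays on the unit sphere, and $b(y(t))=O(t^4)$. Hence
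\[
\Psi(y(t))=\Psi(y)\cos^2t+u\sin^2t+O(t^4),
\]
which shows that $u-\Psi(y)\in T_\Psi(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $\Phi$ from Lemma \ref{l3} and put
\[
\hat\Phi(w^1,\ldots,w^{n+1}):=\Phi(w^1)+\cdots+\Phi(w^{n+1}).
\]
Let $C$ be the image of the unit sphere under $\hat\Phi$. By Lemma \ref{l3} and Carath\'eodory's theorem,
\[
\conv f(S)\subset C\subset\conv U({\rm P}),
\]
so $C+\R^n_+=\conv U({\rm P})$. Apply Lemma \ref{l4} to $\hat\Phi$. The resulting map $\Psi$ contains $(n+1)(n+2)$ copies of $\Phi$. It has the form (\ref{e4}) with length $O(n^2\ell)$. Let (Q) be the problem given by Lemma \ref{l2}. Then
\[
U({\rm Q})=\Psi(Y)+\R^n_+=C+\R^n_+=\conv U({\rm P}).
\]
At a point $v=v(y)$ we have
\[
T(v)\supset T_\Psi(y)\supset C+\R^n_+-\Psi(y)=U({\rm Q})-\tilde f(v),
\]
and at any other feasible point $T(v)=\R^n$. Thus (Q) is second-order KT-invex, and so is every ${\rm (Q_\lambda)}$.

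Let $v$ be a second-order KT point of ${\rm (Q_\lambda)}$. It is a global solution. Hence $v=v(y)$ for some $y$, and $\scalpr{\lambda}{\Psi(y)}$ equals the optimal value $\gamma$ of ${\rm (P_\lambda)}$. By Lemma \ref{l3}(ii), each of the $(n+1)(n+2)$ blocks $w$ of $y$ satisfies
\[
\scalpr{\lambda}{\Phi(w)}\geqq\gamma|w|^2+\rho(w).
\]
Since $K>\gamma$, it follows from (\ref{e6}) that $|y|=1$, and that $\rho(w)=0$ and $\scalpr{\lambda}{\Phi(w)}=\gamma|w|^2$ for all blocks. By Lemma \ref{l3}(iii), the point $x(w)$ solves ${\rm (P_\lambda)}$ for every nonzero block $w$.
\end{proof}

\begin{example}
Take the objectives $\pm(x_i+x_j-2x_ix_j)$, $1\leqq i<j\leqq q$, on the cube $[0,1]^q$. The weighting problems are, up to scaling, all weighted maximum cut problems on $q$ nodes. Here $n$ and $\ell$ are $O(q^2)$. By Theorem \ref{th1}, all these instances are represented by the weighting problems of one second-order KT-invex problem with $O(q^6)$ variables and constraints.
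\end{example}

\section{Weak Efficiency and Second-Order KT-Pseudoinvex Reformulations}
\label{s4}

In this section we keep the whole Pareto front, including the points which solve no weighting problem.

\begin{theorem}\label{th2}
Let {\rm (P)} be an admissible problem of length $\ell$. Then there is a second-order KT-pseudoinvex-I problem {\rm (Q)} in normal form, with $O(\ell)$ variables and constraints, such that $U({\rm Q})=U({\rm P})$. From each second-order KT point $v$ of {\rm (Q)} one obtains, by taking quotients of coordinates, a weak global Pareto minimizer $x$ of {\rm (P)} with $f(x)\leqq\tilde f(v)$, where $\tilde f$ is the objective of {\rm (Q)}.
\end{theorem}
\begin{proof}
Let $B\subset\R^n$ be a closed ball centered at the origin which contains $f(S)$. For $u\in B$ consider the Chebyshev scalarization
\[
\gamma(u):=\min_{x\in S}\max_i\big(f_i(x)-u_i\big).
\]
Then $u+\tau e\in U({\rm P})$ if and only if $\tau\geqq\gamma(u)$, and no point of $U({\rm P})$ is strictly less than $u+\gamma(u)e$. In the notation of Lemma \ref{l3} put
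\[
\varphi_u(w):=\max_i\big(H_i(w)-u_i|w|^2\big)+K_0\,\rho(w).
\]
By that lemma $\varphi_u(w)\geqq\gamma(u)|w|^2+\rho(w)$, and the minimum of $\varphi_u$ on the unit sphere is $\gamma(u)$.

Apply Lemma \ref{l4} to the scalar function $\varphi_u$, with one constant $K$ for all $u\in B$. We obtain a function $\psi_u$ on the unit ball $Y$ of $(\R^{\ell+2})^3$ such that
\begin{equation}\label{e7}
\min_Y\psi_u=\gamma(u),\qquad\gamma(u)-\psi_u(y)\in T_{\psi_u}(y)\quad\textrm{for all }y\in Y.
\end{equation}
The map $\Psi(u,y):=u+\psi_u(y)e$ on $B\times Y$ has the form (\ref{e4}) with length $O(\ell)$. Let (Q) be given by Lemma \ref{l2}. By (\ref{e7}) all values of $\Psi$ lie in $U({\rm P})$. If $u\in f(S)$, then $\gamma(u)\leqq0$, so some value of $\Psi$ is $\leqq u$. Hence $U({\rm Q})=U({\rm P})$.

Let $v$ be a second-order KT point of (Q). By (\ref{e3}) and Lemma \ref{l2}, $v=v(u,y)$ for some $(u,y)$. Curves with constant $u$ show that $(\gamma(u)-\psi_u(y))e\in T(v)$. Therefore $\psi_u(y)=\gamma(u)$, and $v$ is a weak global Pareto minimizer. By (\ref{e3}) the problem (Q) is second-order KT-pseudoinvex-I.

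As in the proof of Theorem \ref{th1}, the equality $\psi_u(y)=\gamma(u)$ implies that $|y|=1$, and that $\rho(w)=0$ and $\varphi_u(w)=\gamma(u)|w|^2$ for each block $w$. For a nonzero block we get $f(x(w))\leqq u+\gamma(u)e=\tilde f(v)$. So $x(w)$ is a weak global Pareto minimizer of (P).
\end{proof}

\section{The Upper Images of Second-Order KT-Invex Problems}
\label{s5}

First we show that the convex hull in Theorem \ref{th1} cannot be avoided.

\begin{proposition}\label{pr1}
Let {\rm (P)} be second-order KT-invex, let $S$ be compact, and let MFCQ hold. Then $U({\rm P})$ is convex.
\end{proposition}
\begin{proof}
It is enough to separate an arbitrary point $z\notin U({\rm P})$ strictly from $U({\rm P})$. The function $\theta(u):=|(u-z)_+|^2$, where the positive part is taken in each component, is of class C$^1$ and nondecreasing in every variable. Let $x$ minimize $\theta\circ f$ on $S$. Put $\lambda:=(f(x)-z)_+$. Then $\lambda\ne0$ and $\nabla\theta(f(x))=2\lambda$.

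Let $h\in T(x)$, let $x(t)$ be a curve from Lemma \ref{l1}, and let $v$ be the vector from MFCQ at $x$. For each $\delta>0$ the point $x(t)+\delta t^2v$ is feasible for small $t>0$. The minimality of $x$ gives $\scalpr{\lambda}{h+\delta\nabla f(x)v}\geqq0$, and so $\scalpr{\lambda}{h}\geqq0$. Since $U({\rm P})-f(x)\subset T(x)$, we have $\scalpr{\lambda}{u-f(x)}\geqq0$ for all $u\in U({\rm P})$. On the other hand, $\scalpr{\lambda}{z-f(x)}=-|\lambda|^2<0$.
\end{proof}

We use three facts from real algebraic geometry.

(F1) A closed semialgebraic set is a finite union of sets of the form $\{p_1\geqq0,\ldots,p_k\geqq0\}$ with polynomials $p_i$ \cite[Theorem 2.7.2]{bcr98}.

(F2) For an irreducible real algebraic set $V$ there are a nonsingular real algebraic set $\tilde V$ and a proper regular map $\tilde V\to V$, whose image contains the complement in $V$ of an algebraic subset of smaller dimension. This follows from Hironaka's resolution of singularities \cite{hir64}.

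(F3) Let $V$ be a finite disjoint union of nonsingular real algebraic sets. Near each of its points, $V$ is the zero set of some polynomials which vanish on all of $V$ and have linearly independent gradients at that point \cite[Section 3.3]{bcr98}.

\begin{theorem}\label{th3}
For a set $U\subset\R^n$ the following claims are equivalent:

{\rm (a)} $U=C+\R^n_+$, where $C$ is nonempty, compact, convex and semialgebraic;

{\rm (b)} $U$ is the upper image of a second-order KT-invex problem in normal form;

{\rm (c)} $U$ is the upper image of a second-order KT-invex polynomial problem which has a compact feasible set and satisfies MFCQ.
\end{theorem}
\begin{proof}
Clearly (b) implies (c). By Proposition \ref{pr1}, (c) implies (a) with $C=\conv f(S)$.

Let (a) hold. We use (F1) and replace each inequality $p_i\geqq0$ by an equation $p_i=z_i^2$ with a new variable $z_i$. This shows that $C$ is the projection of a compact real algebraic set. We apply (F2) to its irreducible components and use induction on the dimension. Thus $C$ is a finite union of images of compact nonsingular real algebraic sets under regular maps. Passing to the graphs of these maps, we may suppose that all of them are the projection to the first $n$ coordinates of one space. With one more coordinate we place the graphs in different parallel hyperplanes. Let $V$ be their union.

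By (F3) and compactness there are finitely many polynomials $p_1,\ldots,p_k$ with common zero set $V$, such that near each point of $V$ some of them define $V$ and have independent gradients. The implicit function theorem gives $\operatorname{dist}(x,V)\leqq\kappa\max_j|p_j(x)|$ in a neighborhood of $V$. So the problem with objectives $x_1,\ldots,x_n$ and constraints $\pm p_j(x)\leqq0$ is admissible. Its upper image is the convex set $U$, and Theorem \ref{th1} gives (b).
\end{proof}

\section{Common Multipliers and Saddle Points of the Lagrange Function}
\label{s6}

\begin{definition}
Let $\lambda\in\Lambda$ and $x\in S$. We call $\mu\geqq0$ a common multiplier for ${\rm (P_\lambda)}$ at $x$ if {\rm (\ref{e2})} holds for every direction $d$ which is critical for ${\rm (P_\lambda)}$ at $x$.
\end{definition}

This is the classical form of the second-order necessary conditions. A common multiplier exists at a local minimizer if the active gradients are linearly independent, or if the constraints are affine. Under MFCQ alone it may fail to exist (see Anitescu \cite{ani00}). Such examples concern one particular way of writing a problem. We prove that for some problems the failure occurs in every second-order KT-invex reformulation.

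Choi and Lam \cite{cl77} showed that the form
\[
\Gamma(\xi)=\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2+\xi_4^4-4\xi_1\xi_2\xi_3\xi_4
\]
is nonnegative and is not a sum of squares of polynomials. For $a\in(0,1)^4$ put
\[
\Gamma_a(\xi):=\Gamma(\xi_1/a_1-1,\ldots,\xi_4/a_4-1).
\]
Then $\Gamma_a\geqq0$ and $\Gamma_a(a)=\Gamma_a(0)=0$.

A quadratic form on $\R^k$ is copositive if it is nonnegative on $\R^k_+$. For positive semidefinite forms in place of copositive ones, the next theorem is Scheiderer's obstruction \cite{sch18}. The last step of our proof, a Taylor expansion at a generic point, is his, in the elementary form given by Fawzi \cite{faw21}. The copositive case does not follow from the semidefinite one, because the copositive cone has no semidefinite representation for $k\geqq5$ \cite{bkt22}.

We use the following standard facts \cite{bcr98,vdd98}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is C$^\infty$ on a dense open subset. A semialgebraic function of $\eps>0$ either vanishes for all small $\eps$, or is asymptotic to $c\eps^r$ as $\eps\to+0$, with $c\ne0$ and $r$ rational.

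\begin{theorem}\label{th4}
Let $E$ be a Euclidean space. Let $\nu\mapsto Q_\nu$ and $\nu\mapsto p_\nu$ be linear maps from $E$ to the quadratic forms on $\R^k$ and to the polynomials on $\R^4$ respectively. Suppose that $p_\nu\geqq0$ on $[0,1]^4$ whenever $Q_\nu$ is copositive. Then there is $a\in(0,1)^4$ such that
\[
\Gamma_a\notin\{p_\nu\mid Q_\nu\textrm{ is copositive}\}.
\]
In particular, the cone of nonnegative polynomials of degree at most four in four variables is not a linear image of a linear section of any copositive cone.
\end{theorem}
\begin{proof}
Fix $\xi\in(0,1)^4$. By the bipolar theorem, the functional $\nu\mapsto p_\nu(\xi)$ lies in the closed convex cone generated by the functionals $\nu\mapsto Q_\nu(w)$, $w\geqq0$. By Carath\'eodory's theorem it is a limit of sums of $\dim E$ such functionals. We replace $Q_\nu$ by the direct sum of $\dim E$ copies of it, which does not affect copositivity. Then there is a semialgebraic map $w(\xi,\eps)\geqq0$ such that
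\begin{equation}\label{e8}
|Q_\nu(w(\xi,\eps))-p_\nu(\xi)|\leqq\eps|\nu|\quad\textrm{for all }\nu\in E,\ \xi\in(0,1)^4,\ \eps>0.
\end{equation}

For a positive integer $M$ and exponents $r_i\in\mathbb Q\cup\{\infty\}$, consider the set of those $\xi$ for which
\[
M^{-1}\eps^{r_i}\leqq w_i(\xi,\eps)\leqq M\eps^{r_i}\quad\textrm{for all }i\textrm{ and all }\eps\in(0,1/M),
\]
where $\eps^\infty:=0$. These countably many semialgebraic sets cover $(0,1)^4$. Hence one of them has positive measure and contains an open ball $B$. We discard the coordinates with $r_i=\infty$, and for the others put
\[
c_i(\xi,\eps):=\eps^{-r_i}w_i(\xi,\eps)\in[1/M,M],\qquad\xi\in B.
\]

For small $\eps$ the span of $\{c(\xi,\eps)\mid\xi\in B\}$ has a constant dimension $q$. Choose points $\xi^1(\eps),\ldots,\xi^q(\eps)\in B$ semialgebraically, so that the vectors $c^l(\eps):=c(\xi^l(\eps),\eps)$ span a parallelepiped whose $q$-dimensional volume is at least half of the supremum of such volumes. By Cramer's rule,
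\[
c(\xi,\eps)=\sum_{l=1}^qu_l(\xi,\eps)\,c^l(\eps),\qquad|u_l(\xi,\eps)|\leqq2,\qquad\xi\in B.
\]
The functions $u_l$ are bounded and semialgebraic. So the limit $u(\xi):=\lim_{\eps\to+0}u(\xi,\eps)$ exists and is semialgebraic. We choose $a\in B$ such that $u$ is C$^\infty$ near $a$. None of these choices depends on $\nu$.

Assume that $\Gamma_a=p_\nu$ with $Q_\nu$ copositive. Let $Q^\eps(c)$ be the form obtained from $Q_\nu$ by substituting $w_i=\eps^{r_i}c_i$. It is copositive. Put $\bar c:=c(a,\eps)$. If $|h|=1/M$, then $\bar c\pm h\geqq0$. Using (\ref{e8}) and $\Gamma_a(a)=0$, we get
\[
0\leqq\tfrac12\big(Q^\eps(\bar c+h)+Q^\eps(\bar c-h)\big)=Q^\eps(\bar c)+Q^\eps(h)\leqq\eps|\nu|+Q^\eps(h).
\]
Therefore the form $P^\eps(h):=Q^\eps(h)+M^2\eps|\nu|\,|h|^2$ is positive semidefinite. Since $c$ is bounded, (\ref{e8}) shows that $P^\eps(c(\xi,\eps))\to\Gamma_a(\xi)$ uniformly on $B$.

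Let $G^\eps$ be the Gram matrix of $c^1(\eps),\ldots,c^q(\eps)$ with respect to $P^\eps$. It is positive semidefinite, and its diagonal is bounded by the uniform convergence. So along some sequence $\eps\to+0$ it tends to a positive semidefinite matrix $G$. Passing to the limit in
\[
P^\eps(c(\xi,\eps))=\scalpr{u(\xi,\eps)}{G^\eps u(\xi,\eps)},
\]
we obtain $\Gamma_a(\xi)=\scalpr{u(\xi)}{Gu(\xi)}$ on $B$.

Thus $\Gamma_a=\sum_lh_l^2$ with functions $h_l$ which are smooth near $a$. Since $\Gamma_a$ is a quartic form in $\xi-a$, each $h_l$ is $O(|\xi-a|^2)$. Comparing the Taylor terms of degree four, we see that $\Gamma_a$ is a sum of squares of quadratic forms in $\xi-a$. This contradicts the result of Choi and Lam.
\end{proof}

Let $\phi_1,\ldots,\phi_{69}$ be the monomials of degrees from one to four in $\xi\in\R^4$, and let $\phi_{70}:=-(\phi_1+\cdots+\phi_{69})$. The functions $\scalpr{\lambda}{\phi}$ with $\lambda\geqq0$ are exactly the polynomials of degree at most four which vanish at the origin. Put
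\[
U^*:=\conv\phi([0,1]^4)+\R^{70}_+.
\]
By Theorem \ref{th1}, $U^*$ is the upper image of a second-order KT-invex problem in normal form.

\begin{theorem}\label{th5}
Let {\rm (P)} be a problem with {\rm C}$^2$ data, with any number of variables and constraints, such that $\conv U({\rm P})=U^*$. Then the equivalence
\[
x\textrm{ is a global solution of }{\rm (P_\lambda)}\ \Longleftrightarrow\ {\rm (P_\lambda)}\textrm{ has a common multiplier at }x
\]
fails for some $\lambda\in\Lambda$ and $x\in S$.
\end{theorem}
\begin{proof}
Put $\lambda^0:=(2,\ldots,2,1)$. Then $\scalpr{\lambda^0}{\phi}$ is the sum of the 69 monomials, so the origin is the only minimizer of $\scalpr{\lambda^0}{\cdot}$ on $U^*$. Hence $f(\bar x)=0$ for some $\bar x\in S$. It is convenient to allow all weights $\lambda\geqq0$, without normalization. The point $\bar x$ solves ${\rm (P_\lambda)}$ if and only if $\lambda$ belongs to the closed convex cone
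\[
\mathcal N:=\{\lambda\geqq0\mid\scalpr{\lambda}{\phi}\geqq0\textrm{ on }[0,1]^4\}.
\]
Note that $\lambda^0$ is an interior point of $\mathcal N$.

Let $E$ be the linear space of all pairs $\nu=(\lambda,\mu)$, of arbitrary signs, with $\nabla_xL_\lambda(\bar x,\mu)=0$ and $\mu_j=0$ for $j\notin A(\bar x)$. Let $d^1,\ldots,d^k$ generate the polyhedral cone
\[
D:=\{d\mid\nabla f(\bar x)d=0,\ \nabla g_j(\bar x)d\leqq0,\ j\in A(\bar x)\}.
\]
Define
\[
Q_\nu(\alpha,\beta,\tau):=\sum_i\lambda_i\alpha_i^2+\sum_j\mu_j\beta_j^2+\scalpr{d}{\nabla_x^2L_\lambda(\bar x,\mu)d},\qquad d=\sum_l\tau_ld^l.
\]
This form is copositive if and only if $\nu\geqq0$ and (\ref{e2}) holds at $\bar x$ for all $d\in D$. Let $\mathcal N_1$ and $\mathcal N_2$ be the projections, to the coordinates $\lambda$, of the cones $\{\nu\in E\mid\nu\geqq0\}$ and $\{\nu\in E\mid Q_\nu\textrm{ is copositive}\}$ respectively. They are convex cones, and $\mathcal N_2\subset\mathcal N_1$.

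Assume that the equivalence holds at $\bar x$ for all weights. The directions from $D$ are critical for every weighting problem, so $\mathcal N\subset\mathcal N_2$. We prove the converse inclusion. Take $\lambda\in\mathcal N_2$ and $\delta>0$. The vector $\lambda':=\lambda+\delta\lambda^0$ lies in $\mathcal N_2$ and in the interior of $\mathcal N_1$. Let $d$ be critical for ${\rm (P_{\lambda'})}$ at $\bar x$. The linear function $\scalpr{\cdot}{\nabla f(\bar x)d}$ is nonnegative on $\mathcal N_1$ and nonpositive at the interior point $\lambda'$. Hence it is zero, and $d\in D$. So ${\rm (P_{\lambda'})}$ has a common multiplier at $\bar x$, and $\lambda'\in\mathcal N$. Letting $\delta\to+0$ we get $\lambda\in\mathcal N$.

Thus $\mathcal N=\mathcal N_2$. Put $p_\nu:=\scalpr{\lambda}{\phi}$. The polynomials $p_\nu$ with copositive $Q_\nu$ are nonnegative on the cube, and they include every $\Gamma_a$. This contradicts Theorem \ref{th4}.
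\end{proof}

\begin{corollary}\label{cor1}
Let {\rm (P)} have {\rm C}$^2$ data and let $\conv U({\rm P})=U^*$.

{\rm (a)} Suppose that {\rm (P)}, or merely every ${\rm (P_\lambda)}$, is second-order KT-invex. Then some ${\rm (P_\lambda)}$ has a global solution without a common multiplier. At this solution the active gradients are linearly dependent and the active constraints are not all affine. Moreover, $L_\lambda$ has no saddle point on $X\times\R^m_+$.

{\rm (b)} Suppose that MFCQ holds. Then some ${\rm (P_\lambda)}$ has a second-order KT point $x$ such that no pair $(x,\mu)$ is a saddle point of $L_\lambda$.
\end{corollary}
\begin{proof}
(a) A point with a common multiplier is a second-order KT point of ${\rm (P_\lambda)}$, hence a global solution. So it is the other implication in Theorem \ref{th5} which fails, say at a solution $x$. The claims about the active constraints follow from the classical necessary conditions. If $(x',\mu)$ were a saddle point, then $x$ would also minimize $L_\lambda(\cdot,\mu)$ on the open set $X$, with $\scalpr{\mu}{g(x)}=0$. Then $\mu$ would be a common multiplier at $x$.

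(b) Assume the contrary. Saddle points give global solutions, so every ${\rm (P_\lambda)}$ is second-order KT-invex. By MFCQ the solution found in (a) is a second-order KT point. It belongs to no saddle point, which is a contradiction.
\end{proof}

\section{Second-Order KT-Invex Quadratic Problems over a Box}
\label{s7}

Ahmadi and Zhang \cite{az22} proved that it is NP-hard to find a local minimizer of a quadratic function over a polytope. Finding a first-order KT point over a box is CLS-complete \cite{fghs24}. We show that, for a single discrete problem, a second-order KT-invex reformulation exists with box constraints only.

\begin{theorem}\label{th6}
Let an integer matrix $A$ and an integer vector $b$ be given. Let $\xi^*$ be the lexicographically largest solution of $A\xi=b$ in $\{0,1\}^q$, or $\xi^*=0$ if there is no solution. One can construct in polynomial time a second-order KT-invex problem of minimizing one quadratic function over a box, such that the first $q$ coordinates of each of its second-order KT points form the vector $\xi^*$.
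\end{theorem}
\begin{proof}
For $k=1,\ldots,q$ take variables $t_k\in[0,1]$, $x^k,y^k\in[0,2]^q$ and $\sigma_{kj}\in[0,2]$, $j<k$, with the $t_k$ listed first. We minimize $\sum_k\eps^k(KV_k-t_k^2)$, where $\eps=1/(16K)$ and
\begin{align*}
V_k={}&|x^k+y^k-t_ke|^2+\scalpr{x^k}{y^k}+|Ax^k-t_kb|^2+(y^k_k)^2\\
&+\sum_{j<k}(y^k_j+2t_j-2+\sigma_{kj})^2.
\end{align*}
To choose $K$, consider on the nonnegative orthant the forms
\[
W_k(t,x,y):=|x+y-te|^2+\scalpr{x}{y}+|Ax-tb|^2+y_k^2+\sum_{j<k}\xi_j^*y_j^2.
\]
We have $W_k(1,x,y)=0$ if and only if $x$ is a binary solution, $y=e-x$, $x_k=1$ and $x_j\geqq\xi_j^*$ for $j<k$. Such a zero exists if and only if $\xi_k^*=1$.

A KT point of $W_k(1,\cdot,\cdot)$ on the orthant is a stationary point of its restriction to a coordinate subspace. The stationary points of this restriction are the solutions of an integer linear system, and the function is constant on them. By Cramer's rule the value is rational, and the bit length of its denominator has a polynomial bound which does not depend on $\xi^*$. So we can compute in polynomial time an integer $K\geqq4$ such that every nonzero value at such a KT point exceeds $1/K$.

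Fix a second-order KT point of our problem. By (\ref{e3}) and Lemma \ref{l1}, the derivative of the objective in each feasible direction is nonnegative, and if it is zero, then the second derivative is nonnegative. In particular $\sigma_{kj}=(2-2t_j-y_j^k)_+$, so that
\[
r_{kj}:=y^k_j+2t_j-2+\sigma_{kj}\in[0,2t_j].
\]

We prove by induction on $k$ that $t_k=\xi_k^*$ and $V_k=0$. Let this be true for all $j<k$. Then $\sigma_{kj}=(1-\xi_j^*)(2-y_j^k)$. We vary $w:=(t_k,x^k,y^k)$, keeping this relation and fixing all other variables. Up to a positive factor and an additive constant, the objective becomes
\[
KW_k(t,x,y)-t^2+\chi(t),\qquad\chi(t):=K\sum_{l>k}\eps^{l-k}(r_{lk}+2t-2t_k)^2.
\]
Since $K\sum_{l>k}\eps^{l-k}\leqq1/8$, we have $0\leqq\chi'(t_k)\leqq t_k$ and $\chi''\leqq1$. The direction $-w$ is feasible, which gives $KW_k(w)\leqq t_k^2$. There are two cases.

1) Let $t_k=0$. Then $W_k(w)=0$, so $w=0$. If $\xi_k^*=1$, then along a ray of zeros of $W_k$ the objective decreases by at least $t^2/2$, which is impossible. Hence $\xi_k^*=0$.

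2) Let $t_k>0$. Then $|x^k+y^k-t_ke|\leqq1/2$, so the upper bounds on $x^k$ and $y^k$ are inactive. Hence $(x^k,y^k)/t_k$ is a KT point of $W_k(1,\cdot,\cdot)$ on the orthant, with value at most $1/K$. It follows that $W_k(w)=0$ and $\xi_k^*=1$. If $t_k<1$, the direction $w$ is feasible, and the derivative along it is $-2t_k^2+t_k\chi'(t_k)<0$. Therefore $t_k=1$.

In both cases $V_k=W_k(w)=0$, which completes the induction. All second-order KT points thus have the same value $-\sum_k\eps^k\xi_k^*$. A global minimizer is one of them, so all of them are global minimizers.
\end{proof}

Krentel \cite{kre88} proved that computing the lexicographically largest satisfying assignment of a Boolean formula is complete, under metric reductions, for the class ${\rm FP}^{\rm NP}$ of functions computable in polynomial time with an NP oracle. A formula can be encoded by linear equations in binary variables, with the auxiliary variables listed last. By Theorem \ref{th6}, finding a local minimizer of a quadratic function over a box is therefore ${\rm FP}^{\rm NP}$-hard, even when every second-order KT point is known to be a global minimizer.

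\end{document}
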